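# Limits of Node Creating Rules: Undecidability over Church–Rosser and Right-Directed Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node creating rules extend hybrid tableaux to frame classes defined by $\forall\exists$ conditions, with completeness guaranteed in advance. Areces, Cassano and Fervari recently brought these rules to Hybrid XPath with data. They motivate them with two classical conditions on a (not necessarily transitive) relation: the one-step Church–Rosser property and right-directedness.

We show that in neither case can completeness be improved to a decision procedure, and that the reasons are opposite. Over Church–Rosser frames, satisfiability is undecidable without data comparisons: one modality, one nominal and modal depth four suffice. Over right-directed frames, it is undecidable without nominals, using data equality as the only comparison. Conversely, the problem is NExpTime-complete over Church–Rosser frames if nominals are dropped, and over right-directed frames if comparisons are dropped. All four results also hold for finite models. In particular, adding one nominal to the modal logic $\mathbf K+\Diamond\Box p\to\Box\Diamond p$ destroys both decidability and the finite model property.

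## 1. Introduction

Query languages for semi-structured data test both the shape of a graph and the values stored in its nodes. XPath is the standard example. Its navigational part is a modal logic, and its comparisons $\langle\alpha=\beta\rangle$ and $\langle\alpha\neq\beta\rangle$ ask whether two paths from the current node end in equal or in different values (see, e.g., [Fig12]). Hybrid XPath, written $\mathrm{HXPath_D}$, adds *nominals*, which name single nodes, and operators that jump to named nodes [AF21, ACF25].

One reason to add nominals is that they yield uniform proof systems for many classes of frames. Blackburn and ten Cate [BtC02, BtC06] showed that any $\forall\exists$ frame condition can be turned into a *node creating rule*, and that the resulting calculus is complete. Areces, Cassano and Fervari [ACF25, Sec. 7.2] carry this method over to tableaux for $\mathrm{HXPath_D}$. Their motivating examples are

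$$\text{Church–Rosser:}\quad \forall i,j,k.\,\exists x.\ \big(i{:}\Diamond j\land i{:}\Diamond k\to j{:}\Diamond x\land k{:}\Diamond x\big),$$

$$\text{right-directedness:}\quad \forall i,j.\,\exists k.\ \big(i{:}\Diamond k\land j{:}\Diamond k\big).$$

(The first is the standard condition; the antecedent printed in [ACF25] has $x$ in place of $k$.) They point out that termination and decidability have to be examined separately for each extension, and they do not settle these two cases.

Earlier work gives some grounds for optimism. Gasquet [Gas06] proved that Basic Modal Logic is NExpTime-complete over Church–Rosser frames, and Gasquet and Said [GS07] extended the upper bound to a family of similar conditions. Right-directedness is preserved by filtration. It is known that nominals can destroy decidability [BeC06, Cat05], but the counterexample given there is a multimodal logic built for that purpose. To our knowledge, decidability over Church–Rosser frames had not been determined even for basic Hybrid Logic.

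**Contributions.** We determine the status of both frame classes for Basic Modal Logic and for its extensions with nominals, with data comparisons, and with both. Every entry of the following table holds for satisfiability and for finite satisfiability.

| Language | Church–Rosser | Right-directed |
|---|---|---|
| Basic Modal Logic | NExpTime-complete [Gas06] | NExpTime-complete (Thm. 5.5) |
| with nominals | **undecidable** (Thm. 3.8) | NExpTime-complete (Thm. 5.5) |
| with data comparisons | NExpTime-complete (Thm. 5.2) | **undecidable** (Thm. 4.5) |
| with both | undecidable | undecidable |

Hence no blocking technique, and no other effective calculus, can give a sound, complete and terminating procedure for $\mathrm{HXPath_D}$ over either class. Over the finite frames of these classes, even completeness is impossible (Cor. 4.6).

The main result is Thm. 3.8. Over Church–Rosser frames, satisfiability at modal depth four is NP-complete without nominals, and undecidable with a single one. Building grids from confluence is familiar from products of modal logics [GKWZ03], and controlling a model from a named node is the spy point technique of [BS95, ABM99]. The obstacle here is that the language has no converse, binder or global modality with which to keep a grid in sight of the spy point. We use the frame condition itself for this purpose, at the price of doubling the length of each row. The resulting structure resembles the binary tiling of the hyperbolic plane, for which undecidable tiling problems go back to Robinson [Rob78].

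The decidable entries adapt known methods, and serve to show that each undecidability result needs the feature it uses. Our arguments are semantic and do not depend on the results of [ACF25].

**Organization.** Section 2 fixes the languages and frame classes. Sections 3 and 4 prove undecidability over Church–Rosser and right-directed frames, respectively. Section 5 treats the decidable fragments, and Section 6 concludes.

## 2. Preliminaries

We use the syntax and semantics of [ACF25]. Fix countably infinite sets of propositional symbols $p$ and nominals $i$, and finite non-empty sets of relation symbols $\mathsf b$ and comparison symbols $\mathsf e$.

**Definition 2.1.** The *path expressions* and *node expressions* of $\mathrm{HXPath_D}$ are given by

$$\alpha,\beta::=\mathsf b\mid @_i\mid\varphi?\mid\alpha\beta\mid\alpha\cup\beta,$$

$$\varphi,\psi::=p\mid i\mid\neg\varphi\mid\varphi\land\psi\mid i{:}\varphi\mid\langle\mathsf b\rangle\varphi\mid\langle\alpha=_{\mathsf e}\beta\rangle\mid\langle\alpha\neq_{\mathsf e}\beta\rangle.$$

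The fragment $\mathrm{XPath_D}$ has no nominals, and so no $@_i$ or $i{:}$. The fragment $\mathcal H(:)$ has no comparisons. Basic Modal Logic has neither.

The *depth* $\mathrm{dp}$ is $0$ on $p$, $i$ and $@_i$. We set $\mathrm{dp}(\mathsf b)=1$, $\mathrm{dp}(\alpha\beta)=\mathrm{dp}(\alpha)+\mathrm{dp}(\beta)$ and $\mathrm{dp}(\langle\mathsf b\rangle\varphi)=1+\mathrm{dp}(\varphi)$. Every other construct takes the maximum over its components. On $\mathcal H(:)$ this is the usual modal depth.

**Definition 2.2.** A *frame* consists of a non-empty set of nodes, a binary relation $R_{\mathsf b}$ for each $\mathsf b$, and an equivalence relation $\approx_{\mathsf e}$ for each $\mathsf e$. A *model* also assigns a set of nodes to each propositional symbol and a single node to each nominal.

Path expressions denote binary relations. The symbol $\mathsf b$ denotes $R_{\mathsf b}$, the jump $@_i$ relates every node to the node named $i$, and the test $\varphi?$ is the identity on the nodes satisfying $\varphi$. Concatenation is composition, and $\cup$ is union.

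Atoms, Boolean connectives and $\langle\mathsf b\rangle$ have their usual meaning, and $i{:}\varphi$ holds iff $\varphi$ holds at the node named $i$. Finally, $\langle\alpha=_{\mathsf e}\beta\rangle$ holds at $x$ iff $\alpha$ and $\beta$ lead from $x$ to some nodes $y$ and $z$ with $y\approx_{\mathsf e}z$. The clause for $\neq_{\mathsf e}$ requires $y\not\approx_{\mathsf e}z$ instead.

Our frame conditions concern one fixed relation symbol $\mathsf a$ and leave the others unconstrained. We write $\Diamond$ for $\langle\mathsf a\rangle$ and $\Box$ for $\neg\Diamond\neg$. If $xR_{\mathsf a}y$, we say that $x$ *sees* $y$, or that $y$ is a *successor* of $x$. Two nodes, possibly equal, are *siblings* if some node sees both.

**Definition 2.3.** A frame, or a model based on it, is *Church–Rosser* if any two siblings have a common successor. It is *right-directed* if any two nodes have a common successor.

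Both conditions are first-order, and so is the semantics above. This gives the following upper bounds.

**Fact 2.4.** *Over either class, satisfiability for $\mathrm{HXPath_D}$ is in $\Pi^0_1$, and finite satisfiability is in $\Sigma^0_1$.*

Two disjoint sets are *recursively inseparable* if no decidable set contains one and is disjoint from the other. In that case both sets are undecidable.

Each of our reductions uses a finite set of *sorts*. A sort $\sigma$ also stands for the expression $p_\sigma\land\bigwedge_{\sigma'\ne\sigma}\neg p_{\sigma'}$, where the $p_\sigma$ are fresh. Thus, in every model, a node has at most one sort.

## 3. Nominals over Church–Rosser Frames

In this section we prove that one nominal makes satisfiability over Church–Rosser frames undecidable. We first fix a convenient tiling problem, then encode it, and finally verify the encoding.

### 3.1. Triangular Tilings

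**Definition 3.1.** A *triangular system* is a tuple $\mathcal T=(D,H,V,d_0,I,F)$, where $D$ is a finite set of tiles, $H,V\subseteq D^2$, $d_0\in D$ and $I,F\subseteq D$. We require that $H$ never relates a tile in $F$ and a tile outside $F$, in either order.

A *tiling of height* $h$, where $1\le h\le\omega$, is a map $\tau:\{(m,n)\mid 0\le m\le n<h\}\to D$ such that:

1. $\tau(0,0)=d_0$, and $\tau(n,n)\in I$ for $1\le n<h$;
2. $(\tau(m,n),\tau(m+1,n))\in H$ and $(\tau(m,n),\tau(m,n+1))\in V$, whenever the two tiles involved are defined.

Row $n$ is *final* if the tiles $\tau(m,n)$ belong to $F$. A tiling is a *solution* if either $h=\omega$ and no row is final, or $h$ is finite and the last row is the only final one.

The next lemma is the usual encoding of computations by tiles. Machines are deterministic, start on the blank tape, and halt only by accepting or rejecting.

**Lemma 3.2.** *From a Turing machine $M$ one can compute a triangular system that has a finite solution if $M$ accepts, an infinite solution if $M$ runs forever, and no solution if $M$ rejects.*

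*Proof.* Let $M$ have states $Q$, alphabet $\Gamma$ and blank $\flat$. We may assume that the initial state $q_0$ is not halting, and that the head starts on cell $0$, stays there in the first step, and never moves to the left of it.

Put $\Sigma=\Gamma\cup(Q\times\Gamma)\cup\{\#\}$. Let $q_n$ be the state at time $n$. Let $c(m,n)\in\Sigma$ describe cell $m$ at time $n$, with $c(-1,n)=\#$. Then $c(m,n)=\flat$ for $m\ge\max(n,1)$. There is a function $\nu:\Sigma^3\to\Sigma$, computable from $M$, such that until $M$ halts we have
$$c(m,n+1)=\nu\big(c(m-1,n),c(m,n),c(m+1,n)\big)\qquad(m\ge0).$$

Let $D$ consist of the tuples $(u,v,w,q)\in\Sigma^3\times Q$ such that $q$ is not rejecting and, if $v\in Q\times\Gamma$, the state in $v$ is $q$. For tiles $d=(u,v,w,q)$ and $d'=(u',v',w',q')$, put:

- $(d,d')\in H$ iff $u'=v$, $v'=w$ and $q'=q$;
- $(d,d')\in V$ iff $v'=\nu(u,v,w)$, and $u=\#$ implies $u'=\#$;
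- $d\in I$ iff $v=w=\flat$;
- $d\in F$ iff $q$ is accepting.

Let $t(m,n)=(c(m-1,n),c(m,n),c(m+1,n),q_n)$ and $d_0=t(0,0)$. If $M$ does not reject, then $t$ is a solution, and it is finite iff $M$ accepts.

Conversely, suppose that a tiling agrees with $t$ on row $n$, that it has a row $n+1$, and that $q_n$ is not halting. Then it agrees with $t$ on row $n+1$. Indeed, $V$ and $I$ determine the second components, as well as the outer components at the two ends of the row. The relation $H$ determines the remaining first and third components. The tile containing the head determines the common fourth component. So, if $M$ rejects at time $n$, a solution would have a row $n$ carrying a rejecting state, which is impossible. ∎

### 3.2. The Encoding

A Church–Rosser frame closes every fork into a square. However, each new corner may lie one step further from the point of evaluation $w$, and an expression of depth $d$ has no control beyond distance $d$. A nominal naming $w$ helps as follows. If a predecessor of $x$ also sees $w$, then $x$ and $w$ are siblings, and so $x$ has a successor at distance one from $w$. We insert such successors between the corners, which leads to the following structure.

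**Definition 3.3.** The *doubling grid* of height $h$ has the *points* $(n,k)$ with $0\le n<h$ and $0\le k\le2^n$. A point is *even* or *odd* according to $k$. Its *children* are the points among $(n+1,2k-1)$, $(n+1,2k)$ and $(n+1,2k+1)$, the second being its *middle child*.

Put $\pi(m,n)=2^n-2^{n-m}$ for $0\le m\le n$. The *kind* of $(n,k)$ is $\mathsf{end}$ if $k=2^n$, $\mathsf{cell}$ if $k=\pi(m,n)$ for some $m$, and $\mathsf{wire}$ otherwise.

```
n = 0    C                               E
n = 1    C               C               E
n = 2    C       w       C       C       E
n = 3    C   w   w   w   C   w   C   C   E
```

*Figure 1. Cells (C), wires (w) and ends (E). A middle child is drawn directly below its parent.*

The cells form a triangle, and the wires will pass tiles from one cell to the next. Since $\pi(m,n+1)=2\pi(m,n)$ and $\pi(n,n)=2^n-1$, the kinds in each row are determined from those in the previous row by the following rule:

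> $(*)$ A middle child has the kind of its parent. An odd point in a row $n\ge1$ is a cell if its right neighbour is an end, and a wire otherwise.

Fix a triangular system $\mathcal T$. We describe its tilings by local conditions on labels.

**Definition 3.4.** A *label* is a triple $\lambda=(d,\kappa,c)$ consisting of a tile, a kind and a *residue* $c\in\mathbb Z_6$. It is *even* or *odd* according to $c$, and *final* if $d\in F$. For $\lambda'=(d',\kappa',c')$, we write $\lambda\frown\lambda'$ if:

- **(H1)** $c'=c+1$ and $\kappa\ne\mathsf{end}$;
- **(H2)** $(d,d')\in H$ if $\kappa'=\mathsf{cell}$, and $d'=d$ otherwise;
- **(H3)** if $c$ is odd, then $\kappa=\mathsf{cell}$ iff $\kappa'=\mathsf{end}$, and $\kappa=\mathsf{cell}$ implies $d\in I$.

We write $\lambda\rhd\lambda'$ if one of the following holds:

- $c'=2c\pm1$;
- $c'=2c$, $\kappa'=\kappa$, and $\kappa=\mathsf{cell}$ implies $(d,d')\in V$.

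The relation $\frown$ is intended for neighbours in a row, and $\rhd$ for a parent and a child.

Let $r$ be a nominal. The sorts of this section are the labels and two further sorts $S$ and $G$. We add the conjunct $\neg r$ to every sort, so that the node named $r$ has no sort. Let $\mathit{Even}$ be the disjunction of the even labels, and put $\lambda_0=(d_0,\mathsf{cell},0)$ and $\lambda_1=(d_0,\mathsf{end},1)$.

**Definition 3.5.** Let $\chi$ be the conjunction of the following expressions, for all *non-final* labels $\lambda$:

- **(A1)** $\lambda\to\big(\Diamond r\land\Diamond\mathit{Even}\land\Box(r\lor\bigvee_{\lambda\rhd\mu}\mu)\big)$, if $\lambda$ is even;
- **(A2)** $\lambda\to\Box(G\lor\bigvee_{\lambda\rhd\mu}\mu)$, if $\lambda$ is odd;
- **(A3)** $\lambda\to\neg(\Diamond\mu\land\Diamond\mu')$, for all labels $\mu,\mu'$ such that the residue of $\mu'$ is that of $\mu$ plus one and $\mu\frown\mu'$ fails.

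Define
$$\varphi_{\mathcal T}=r\land\Box(S\lor\mathit{Even})\land\Diamond(\Diamond r\land\Diamond\lambda_0\land\Diamond\lambda_1)\land\Box\chi\land\Box\Box\chi\land\Box\Box\Box\chi.$$

This expression has depth four. It allows two even nodes to meet at the node named $r$, and two odd nodes to meet at a node of sort $G$. An even node and an odd node can use neither option, and this is what forces the grid to grow.

### 3.3. Correctness

**Lemma 3.6.** *If $\mathcal T$ has a solution, then $\varphi_{\mathcal T}$ has a Church–Rosser model. The model is finite if the solution is.*

*Proof.* Let $\tau$ be a solution of height $h$. The nodes are the points of the doubling grid of height $h$ and three further nodes: $w$, named by $r$; $s$, of sort $S$; and $g$, of sort $G$. The point $(n,k)$ gets the label $(\tau(m,n),\kappa,k\bmod6)$, where $\kappa$ is its kind and $m\le n$ is greatest with $\pi(m,n)\le k$. The successors are as follows.

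| Node | Successors |
|---|---|
| $w$ | $s$ and all even points |
| $s$ | $w$, $(0,0)$ and $(0,1)$ |
| a non-final even point | its children and $w$ |
| a non-final odd point | its children and $g$ |
| $g$, or a final point | $w$, $s$ and $g$ |

By Def. 3.1 and $(*)$, neighbours in a row have $\frown$-related labels, and a parent and child have $\rhd$-related labels. Every non-final row is followed by another row, so every non-final point has a middle child, which is even. Two children of a point with consecutive residues are neighbours. Hence $\chi$ holds everywhere, and $\varphi_{\mathcal T}$ holds at $w$.

It remains to check the Church–Rosser property. Every node sees $s$ or an even point, and so has a common successor with $w$. Every node other than $w$ sees $w$ or $g$. Thus we only need to consider siblings $x,y$ where $x$ sees $w$ but not $g$, and $y$ sees $g$ but not $w$.

In that case $y$ is a non-final odd point, and $x$ is $s$ or an even point. A common predecessor $z$ sees an odd point, so it is $s$ or a non-final point. If $z=s$, then $x=(0,0)$ and $y=(0,1)$. Otherwise $x$ is the middle child of $z$ and $y$ is another child. Either way, $x$ and $y$ are the neighbours $(n,k)$ and $(n,k+1)$ of a non-final row, in some order. Both see $(n+1,2k+1)$. ∎

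**Lemma 3.7.** *If $\varphi_{\mathcal T}$ has a Church–Rosser model, then $\mathcal T$ has a solution.*

*Proof.* Let $\varphi_{\mathcal T}$ hold at $w$ in a Church–Rosser model. The *distance* of a node is the least length of a non-empty $R_{\mathsf a}$-path from $w$ to it. Then $\chi$ holds at every node of distance at most $3$.

We choose nodes $f(n,k)$, for $0\le k\le2^n$, one row at a time. They need not be distinct. We maintain four conditions:

- **(I1)** $f(n,k)$ has a label of residue $k\bmod6$.
- **(I2)** For $k<2^n$, the nodes $f(n,k)$ and $f(n,k+1)$ are siblings with $\frown$-related labels.
- **(I3)** The distance of $f(n,k)$ is $1$ if $k\equiv2\pmod4$, at most $2$ if $k\equiv0\pmod4$, and at most $3$ if $k$ is odd.
- **(I4)** If $k\not\equiv2\pmod4$, then $f(n,k)$ and $w$ are siblings.

The third conjunct of $\varphi_{\mathcal T}$ supplies $f(0,0)$ and $f(0,1)$, with labels $\lambda_0$ and $\lambda_1$. All four conditions hold for them, since $r$ is true only at $w$.

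Suppose row $n$ has been chosen. By (H2) and the requirement on $H$, either all its labels are final or none is. In the first case we stop. In the second, (I3) shows that $\chi$ holds at every node of the row, and we continue as follows.

*Even positions.* If $k\not\equiv2\pmod4$, then by (I4) we can take $f(n+1,2k)$ to be a common successor of $f(n,k)$ and $w$. It has distance $1$. It satisfies $S\lor\mathit{Even}$, and (A1) or (A2) excludes $S$.

If $k\equiv2\pmod4$, then by (A1) we can take $f(n+1,2k)$ to be a successor of $f(n,k)$ satisfying $\mathit{Even}$. By (I3), it has distance at most $2$.

In both cases, (A1) or (A2) shows that the labels of $f(n,k)$ and $f(n+1,2k)$ are $\rhd$-related. The second label is even, so its residue is $2k\bmod6$.

*Odd positions.* For $k<2^n$, by (I2) we can take $f(n+1,2k+1)$ to be a common successor of $f(n,k)$ and $f(n,k+1)$. One of these two parents is even and the other is odd. By (A1) the new node does not satisfy $G$, and by (A2) it does not satisfy $r$. So it has a label to which the labels of both parents are $\rhd$-related. Modulo $6$, its residue lies in
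$$\{2k-1,2k,2k+1\}\cap\{2k+1,2k+2,2k+3\}=\{2k+1\}.$$
Through its even parent, it has distance at most $3$.

*The conditions for row $n+1$.* We have proved (I1). For (I3), note that $2k\equiv2\pmod4$ implies that $k$ is odd, and then $f(n+1,2k)$ was chosen at distance $1$. Neighbours in the new row have a common parent, so (I2) follows from (A3). Finally, a position not congruent to $2$ modulo $4$ is either odd or twice an even number. In both cases it has an even parent, which sees $w$ by (A1). This gives (I4).

*The tiling.* Middle children inherit their kinds, by the definition of $\rhd$. The kinds at odd positions are fixed by (H1) and (H3). So the labels obey $(*)$, and by induction the label of $f(n,k)$ has the kind of $(n,k)$.

Let $\tau(m,n)$ be the tile in the label of $f(n,\pi(m,n))$. Then $\tau(0,0)=d_0$, and (H3) gives $\tau(n,n)\in I$ for $n\ge1$. By (H2), the wires between two consecutive cells copy the tile of the left one, so the tiles of the two cells are $H$-related. The vertical constraints follow from the definition of $\rhd$, since $\pi(m,n+1)=2\pi(m,n)$. The construction stops exactly at the first final row, if there is one. Hence $\tau$ is a solution. ∎

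We can now state the main result of this section.

**Theorem 3.8.** *Consider the node expressions of depth at most four built from propositional symbols and one nominal using Boolean connectives and $\Diamond$. Over Church–Rosser frames, their satisfiability problem is $\Pi^0_1$-complete. Moreover, the finitely satisfiable ones and the unsatisfiable ones are recursively inseparable.*

*Proof.* By Lemmas 3.2, 3.6 and 3.7, we can compute from a machine $M$ such an expression that is unsatisfiable iff $M$ rejects, and finitely satisfiable if $M$ accepts. Rejection is $\Sigma^0_1$-complete, and the accepting and the rejecting machines are recursively inseparable. The upper bound is Fact 2.4. ∎

## 4. Data Comparisons over Right-Directed Frames

In a right-directed frame, every node has a common successor with the point of evaluation, so no nominal is needed to stay close to it. What is missing is a way to tell which pairs of nodes belong together. Data comparisons provide one.

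A *domino system* is a triple $\mathcal D=(D,H,V)$ with $D$ finite and $H,V\subseteq D^2$. A *tiling* for it is a map $\tau:\mathbb N^2\to D$ with $(\tau(k,l),\tau(k+1,l))\in H$ and $(\tau(k,l),\tau(k,l+1))\in V$ for all $k,l$. It is *periodic* if, for some $P\ge1$, it is invariant under adding $P$ to either coordinate.

**Fact 4.1** ([Ber66, GK72]; see [BGG97, Sec. 3.1]). *The existence of a tiling is $\Pi^0_1$-complete. The domino systems with a periodic tiling and those with no tiling are recursively inseparable.*

Fix $\mathcal D$. We use the sorts $X$ (columns), $Y$ (rows), $Z_d$ for $d\in D$ (squares carrying $d$), and two auxiliary sorts $G_X,G_Y$. Put $Z=\bigvee_dZ_d$. Two further symbols $p$ and $q$ record the parities of columns and rows. We use one comparison symbol and omit it.

**Definition 4.2.** Let $\xi_X$ be the conjunction of:

- **(B1)** $\Box(X\lor Z\lor G_X)$;
- **(B2)** $p\to\Box((X\to\neg p)\land(Z\to p))$ and $\neg p\to\Box((X\to p)\land(Z\to\neg p))$;
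- **(B3)** $\neg\langle\,\mathsf a\,(Z\land q)?\,\mathsf a\,(\neg X)?\;=\;\mathsf a\,(Z\land\neg q)?\,\mathsf a\,(\neg X)?\,\rangle$;
- **(B4)** $\neg\langle\,\mathsf a\,Z_d?\,\mathsf a\,Y?\;=\;\mathsf a\,X?\,\mathsf a\,Z_{d'}?\,\mathsf a\,Y?\,\rangle$, for all $(d,d')\in D^2\setminus H$.

Obtain $\xi_Y$ by exchanging $X$ with $Y$, $G_X$ with $G_Y$, $p$ with $q$, and $H$ with $V$. Define
$$\psi_{\mathcal D}=\Diamond X\land\Diamond Y\land\Box\big((X\land\xi_X)\lor(Y\land\xi_Y)\big).$$

Intuitively, a row uses its version of (B3) to mark with $Y$ the nodes where its adjacent squares meet. A column then uses this mark in (B4) to compare its own squares with those of the next column.

**Lemma 4.3.** *If $\psi_{\mathcal D}$ has a right-directed model, then $\mathcal D$ has a tiling.*

*Proof.* Let $\psi_{\mathcal D}$ hold at $w$. Choose a successor $x_0$ of $w$ of sort $X$. Given $x_k$, let $x_{k+1}$ be a common successor of $w$ and $x_k$. It has sort $X$ or $Y$, and (B1) at $x_k$ excludes $Y$. So, by induction, every $x_k$ satisfies $X\land\xi_X$. Choose $y_0,y_1,\dots$ symmetrically.

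Let $z_{k,l}$ be a common successor of $x_k$ and $y_l$. By the two versions of (B1), it has sort $Z_d$ for a unique $d$. Put $\tau(k,l)=d$.

By (B2), the nodes $z_{k,l}$ and $z_{k+1,l}$ disagree on $p$. Both are successors of $y_l$. Let $u$ be a common successor of the two. Since $u\approx u$, the version of (B3) in $\xi_Y$, applied at $y_l$, shows that $u$ has sort $Y$. Now the paths $x_k,z_{k,l},u$ and $x_k,x_{k+1},z_{k+1,l},u$ end in the same node, so (B4) at $x_k$ gives $(\tau(k,l),\tau(k+1,l))\in H$. The argument for $V$ is symmetric. ∎

**Lemma 4.4.** *If $\mathcal D$ has a tiling, then $\psi_{\mathcal D}$ has a right-directed model. The model can be chosen finite if the tiling is periodic.*

*Proof.* Let $\tau$ be a tiling. Let $k,l$ range over $\mathbb Z_{2P}$ if $\tau$ has period $P$, and over $\mathbb N$ otherwise. The *core* of the model consists of a node $w$ and nodes $x_k$, $y_l$, $z_{k,l}$ of sorts $X$, $Y$, $Z_{\tau(k,l)}$, respectively. Within the core:

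- $w$ sees all $x_k$ and all $y_l$;
- $x_k$ sees $x_{k+1}$ and all $z_{k,l}$;
- $y_l$ sees $y_{l+1}$ and all $z_{k,l}$;
- $z_{k,l}$ sees $x_k$ and $y_l$.

Make $p$ true at $x_k$ and $z_{k,l}$ iff $k$ is even, and $q$ true at $y_l$ and $z_{k,l}$ iff $l$ is even.

For each pair $\{u,v\}$ of core nodes with no common successor in the core, add a new node that is seen by $u$ and $v$ and by no other core node. Give it sort $G_Y$ if $u$ or $v$ has sort $Y$, and $G_X$ otherwise. Let the new nodes see every node, and let $\approx$ be the identity. The resulting model is right-directed.

The node $w$ has a common successor in the core with every core node, so it sees no new node. Likewise, no new node is seen by both some $x_k$ and some $y_l$. This gives (B1) at $x_k$, and (B2) is immediate.

If $l\ne l'$, the only common successor of $z_{k,l}$ and $z_{k,l'}$ is $x_k$. This gives (B3). The left path of (B4) reaches exactly the $y_l$ with $\tau(k,l)=d$, and the right path exactly those with $\tau(k+1,l)=d'$. These sets are disjoint when $(d,d')\notin H$. Thus $\xi_X$ holds at each $x_k$. Similarly, $\xi_Y$ holds at each $y_l$, and so $\psi_{\mathcal D}$ holds at $w$. ∎

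Combining the two lemmas with Facts 2.4 and 4.1 gives the following.

**Theorem 4.5.** *Consider the node expressions of $\mathrm{XPath_D}$ of depth at most four with one relation symbol, one comparison symbol, and no occurrence of $\neq$. Over right-directed frames, their satisfiability problem is $\Pi^0_1$-complete. Moreover, the finitely satisfiable ones and the unsatisfiable ones are recursively inseparable.*

The two undecidability theorems limit what any calculus can achieve.

**Corollary 4.6.** *Over Church–Rosser frames, and also over right-directed frames, the following hold for $\mathrm{HXPath_D}$.*

1. *No sound and complete calculus has a computable strategy that terminates on every input.*
2. *Some satisfiable expression has no finite model.*
3. *No calculus with a recursively enumerable set of finite refutations refutes exactly the expressions that have no finite model.*

*These statements already hold for the fragments of Thms. 3.8 and 4.5, respectively.*

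*Proof.* Item 1 follows from undecidability. If item 2 failed, satisfiability would be in both $\Pi^0_1$ and $\Sigma^0_1$ by Fact 2.4, and hence decidable. If item 3 failed, the same would be true of finite satisfiability. ∎

## 5. Complexity of the Decidable Fragments

We now show that nominals are necessary in Thm. 3.8, and that comparisons are necessary in Thm. 4.5. Model checking takes polynomial time, by evaluating subexpressions bottom-up. For the upper bounds it is therefore enough to bound the size of models.

### 5.1. Church–Rosser Frames without Nominals

We extend to data comparisons the idea of building a model layer by layer, used for modal logics in [Gas06, GS07].

**Lemma 5.1.** *Let $\varphi$ be a node expression of $\mathrm{XPath_D}$ of length $\ell$ and depth $d$. If $\varphi$ has a Church–Rosser model, then it has one with at most $1+(d+1)(2\ell+1)^d\,2^{d(d+1)/2}$ nodes.*

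*Proof.* Distributing concatenation over union turns a path expression $\alpha$ into a union of sequences of steps and tests. Call a walk $x_0,\dots,x_j$, with edges labelled by relation symbols, an *$\alpha$-walk* if it matches one of these sequences. Then $j\le\mathrm{dp}(\alpha)$, and any test $\psi?$ evaluated at $x_i$ satisfies $i+\mathrm{dp}(\psi)\le\mathrm{dp}(\alpha)$.

Let $\varphi$ hold at $w$ in a Church–Rosser model $\mathfrak M$. We build a model $\mathfrak M'$ with layers $0,\dots,d$, together with an edge-preserving map $f$ from these layers to $\mathfrak M$. Layer $0$ has a single node, mapped to $w$. For $k=0,\dots,d$ in turn, do the following.

- **Witnesses.** Consider each $x$ in layer $k$ and each diamond or comparison $\psi$ occurring in $\varphi$ such that $k+\mathrm{dp}(\psi)\le d$ and $\psi$ holds at $f(x)$. Choose the edge or the two walks witnessing $\psi$, and attach fresh copies of them to $x$, disjoint except at $x$. The $i$-th node of a copy goes into layer $k+i$ and is mapped to its original.
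- **Joins.** If $k<d$, consider each set $\{x,y\}$ of siblings in layer $k$, allowing $x=y$. Add a fresh common successor in layer $k+1$, and map it to a common successor of the siblings $f(x)$ and $f(y)$.

Let $x$ satisfy the same propositional symbols as $f(x)$, and put $x\approx_{\mathsf e}y$ iff $f(x)\approx_{\mathsf e}f(y)$. Finally, add one more node, equivalent only to itself, which is seen by itself and by all of layer $d$. The edges into a node are created together with that node, so no pair of siblings is missed. Hence $\mathfrak M'$ is Church–Rosser.

We claim that, for $x$ in layer $k$ and a node subexpression $\psi$ of $\varphi$ with $k+\mathrm{dp}(\psi)\le d$, the expression $\psi$ holds at $x$ iff it holds at $f(x)$. The proof is by induction on $\psi$. Atoms and Boolean connectives are immediate.

For a comparison, any witnessing walks from $x$ stay within the layers, and the induction hypothesis applies to their tests. So their images are witnessing walks from $f(x)$. Conversely, if the comparison holds at $f(x)$, the copies attached to $x$ pass the required tests by the induction hypothesis. In both directions we use that $f$ preserves and reflects $\approx_{\mathsf e}$. Diamonds are treated in the same way. This proves the claim, and so $\varphi$ holds in layer $0$.

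It remains to count. Let $c_k$ be the largest out-degree in layer $k<d$, so that $c_0\le2\ell$. Each node in a layer $k\ge1$ has at most two predecessors, and hence at most $2c_{k-1}$ siblings. Its outgoing edges comprise one for each sibling, at most $2\ell$ for its own witnesses, and at most one continuing the walk on which it was created. Therefore
$$c_k\le2c_{k-1}+2\ell+1,\qquad\text{and so}\qquad c_k\le(2\ell+1)2^{k+1}.$$
Multiplying these bounds, each layer has at most $(2\ell+1)^d\,2^{d(d+1)/2}$ nodes. ∎

**Theorem 5.2.** *Over Church–Rosser frames, satisfiability and finite satisfiability for $\mathrm{XPath_D}$ coincide and are NExpTime-complete. For each fixed bound on the depth, they are NP-complete.*

*Proof.* The bound of Lemma 5.1 is $2^{O(\ell^2)}$, and it is polynomial for fixed $d$. The lower bounds are inherited from Basic Modal Logic with one modality, which is NExpTime-hard over Church–Rosser frames [Gas06], and from propositional logic. ∎

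### 5.2. Right-Directed Frames without Comparisons

Here the upper bound follows from ordinary filtration [BdRV01].

**Lemma 5.3.** *If an expression $\varphi$ of $\mathcal H(:)$ of length $\ell$ has a right-directed model, then it has one with at most $2^\ell$ nodes.*

*Proof.* Identify the nodes that agree on all subexpressions of $\varphi$, counting every nominal in $\varphi$ as a subexpression. Relate two classes by $R_{\mathsf b}$ iff some of their members are so related, and interpret the atoms of $\varphi$ in the induced way. The node named by a nominal of $\varphi$ forms a class of its own. Induction shows that each subexpression holds at a class iff it holds at its members. The quotient map is surjective and preserves edges, so the quotient is right-directed. ∎

**Lemma 5.4.** *Satisfiability for Basic Modal Logic over right-directed frames is NExpTime-hard.*

*Proof.* We start from the following problem. The input is a propositional formula $\theta(\bar p,\bar s,\bar q,\bar t)$ over disjoint tuples of symbols, with $|\bar p|=|\bar q|=n$ and $|\bar s|=|\bar t|=m$. The question is whether there are $f,g:\{0,1\}^n\to\{0,1\}^m$ such that $\theta(u,f(u),v,g(v))$ holds for all $u,v$.

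This problem is NExpTime-hard, by reduction from tiling a torus of exponential side with a prescribed initial segment [BGG97, Sec. 6.1]. Let $\bar p,\bar q$ encode positions. A formula of polynomial size can say that $\bar s,\bar t$ encode tiles, that these are equal at equal positions and compatible at adjacent ones, and that the initial segment is respected.

Given $\theta$, we use sorts $T,J,G,G'$. Write $\mathrm{keep}(b,\sigma)$ for $(b\to\Box(\sigma\to b))\land(\neg b\to\Box(\sigma\to\neg b))$. Put
$$\eta_n=\Box(G\lor(J\land\theta))\land\bigwedge_{b\in\bar p\bar s}\mathrm{keep}(b,J),$$
and, for $0\le i<n$,
$$\eta_i=\Diamond(T\land p_{i+1})\land\Diamond(T\land\neg p_{i+1})\land\bigwedge_{1\le j\le i}\mathrm{keep}(p_j,T)\land\Box(T\to\eta_{i+1}).$$
Define $\eta'_i$ in the same way with $\bar q,\bar t,G'$ in place of $\bar p,\bar s,G$, leaving $\theta$ unchanged. We claim that $\Diamond\eta_0\land\Diamond\eta'_0$ has a right-directed model iff suitable $f,g$ exist.

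Suppose it has such a model. For each $u$, there is a node satisfying $\eta_n$ at which $\bar p$ has value $u$. Choose one, and let $f(u)$ be the value of $\bar s$ there. Define $g(v)$ similarly from $\eta'_n$. A common successor of the two chosen nodes cannot have both sorts $G$ and $G'$, so it satisfies $J\land\theta$. It inherits the values $u,f(u),v,g(v)$, as required.

Conversely, suppose $f,g$ are given. Take a node that sees the roots of two full binary trees of height $n$, whose nodes have sort $T$. In the first tree, $\bar p$ records the branch taken so far, and $\bar s$ has value $f(u)$ at leaf $u$. The second tree uses $\bar q$, $\bar t$ and $g$ likewise. Give each leaf $u$ of the first tree and leaf $v$ of the second a common successor of sort $J$ carrying $u,f(u),v,g(v)$.

Finally, add one node of sort $G$ and one of sort $G'$. Leaves of the first tree see the former, leaves of the second see the latter, and all other nodes see both. This model is right-directed and satisfies the expression. ∎

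The two lemmas give the remaining entries of the table.

**Theorem 5.5.** *Over right-directed frames, satisfiability and finite satisfiability coincide and are NExpTime-complete, both for Basic Modal Logic and for $\mathcal H(:)$.*

## 6. Final Remarks

We have shown that $\mathrm{HXPath_D}$ is undecidable over both frame classes used in [ACF25] to motivate node creating rules. Nominals are responsible in one case and data comparisons in the other, and in each case removing that feature gives an NExpTime-complete logic. Since $\Diamond\Box p\to\Box\Diamond p$ defines the Church–Rosser frames, Thm. 3.8 and Cor. 4.6 also show that decidability and the finite model property fail to transfer from a familiar unimodal Sahlqvist logic to its hybrid companion.

Two questions remain. We do not know the least depth at which $\mathcal H(:)$ becomes undecidable over Church–Rosser frames. We also do not know whether $\mathrm{XPath_D}$ is decidable over right-directed frames when $\neq$ is the only comparison allowed.
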